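# A short proof of the maximum asymptotic length formula for robust median intervals at symmetric unimodal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakiuchi and Kimura (2012) determined the maximum asymptotic length of the robustified sign-test interval for the median over the $(c_1,c_2,\gamma)$-neighborhood. Their theorem assumes a symmetric unimodal model density and contamination below the breakdown point. We give a short, self-contained proof of it for the full range of parameters. The upper bound comes from applying the inequality that defines the neighborhood to two tails and to their union. The bound is attained by reweighting the model on three intervals. The three cases of the original theorem thus become a single formula, and neither a decomposition of the data distribution nor an optimization over the contamination is needed. We also include brief proofs of the characterization of the neighborhood and, for absolutely continuous models with a unique median, of the exact coverage probability.

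*AMS Subject classifications:* Primary 62F35, Secondary 62G35, 62G15

*Key words:* $(c_1,c_2,\gamma)$-neighborhood, least favorable distribution, maximum asymptotic length, median, sign test, special capacity.

## 1 Introduction

A robust confidence interval should keep its coverage, and remain reasonably short, when the data distribution is only close to the model. Following Huber (1964), closeness is usually described by a neighborhood. Rieder (1977) combined the contamination and total variation neighborhoods, Bednarski (1981) studied the special capacities that generate such classes, and Ando and Kimura (2003) introduced the $(c,\gamma)$-neighborhood. The $(c_1,c_2,\gamma)$-neighborhood of Kakiuchi and Kimura (2011, 2012) extends the latter.

Yohai and Zamar (2004) modified the sign-test interval for the median so that it keeps its coverage under $\varepsilon$-contamination. They also found its maximum asymptotic length at symmetric unimodal models. Ando, Kakiuchi and Kimura (2009) treated the $(c,\gamma)$-neighborhood, and Kakiuchi and Kimura (2012), cited below as KK, treated the three-parameter case. We rely on KK for the content of the 2009 paper.

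We take the length formula, Theorem 4.2 of KK, as their main theorem. It has by far the longest proof in their paper, and that is the only proof of the general case known to us. It decomposes the data distribution by a characterization theorem and reduces the contamination to a weight $\eta$. It then makes comparisons with three auxiliary distributions and obtains three bounds, each of which is maximized in $\eta$ by differentiation.

In this paper we prove that theorem directly from the definition of the neighborhood (Theorem 4.2), again for a symmetric unimodal model and below the breakdown point. The outline of the upper bound is due to Yohai and Zamar (2004): one bounds the model probability between two quantiles and then uses symmetry and unimodality. The simplification is that three values of the generating capacity, on two tails and on their union, give all the constraints that are needed, and that one explicit distribution attains the resulting bound. The three cases of KK appear only at the end, when a piecewise linear function is evaluated.

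Two further ingredients are classical. Our comparison of intervals is the one-dimensional case of the inequality of Anderson (1955). Our least favorable distribution follows the idea of greedy allocation along a chain of sets (Edmonds, 1970; Shapley, 1971). We verify both directly. The only limit theorems used are the law of large numbers and the fact that the largest probability of a binomial distribution $B(n,p)$, $0<p<1$, tends to zero.

Section 2 recalls the neighborhood, and Section 3 states its characterization. Section 4 states the coverage and length theorems. All proofs are in Section 5. The characterization and coverage theorems are also due to Kakiuchi and Kimura. They are included for completeness and are not used in the proof of Theorem 4.2.

## 2 The $(c_1,c_2,\gamma)$-neighborhood

Let $\mathcal M$ be the set of probability measures on a measurable space $(\mathbb X,\mathcal B)$, and let $F^\circ\in\mathcal M$.

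**Definition 2.1** For parameters satisfying
$$0\le c_1\le 1-\gamma\le c_2<\infty,\qquad c_1\ne c_2,\qquad 0\le\gamma<1, \tag{2.1}$$
the *$(c_1,c_2,\gamma)$-neighborhood* of $F^\circ$ is
$$\mathcal P_{c_1,c_2,\gamma}(F^\circ)=\{G\in\mathcal M\mid c_1F^\circ\{A\}\le G\{A\}\le c_2F^\circ\{A\}+\gamma\ \text{ for all }A\in\mathcal B\}. \tag{2.2}$$

As in KK, put
$$h(t)=\min(c_2t+\gamma,\ c_1t+1-c_1),\qquad 0\le t\le1.$$
Applying the lower bound in (2.2) to complements shows that $G$ belongs to the neighborhood exactly when $G\{A\}\le h(F^\circ\{A\})$ for all $A$. The function $h$ is continuous, $h(0)=\gamma$, $h(1)=1$, and
$$\text{every chord of } h \text{ has slope in } [c_1,c_2]. \tag{2.3}$$

For $\gamma\le r\le1$, let $h^{-1}(r)$ be the least $t$ with $h(t)=r$. Since $h$ is nondecreasing, every $G$ in the neighborhood satisfies
$$G\{A\}\ge r\quad\Longrightarrow\quad F^\circ\{A\}\ge h^{-1}(r). \tag{2.4}$$
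The two lines defining $h$ meet at the height
$$\kappa=\gamma+\frac{c_2(1-\gamma-c_1)}{c_2-c_1}=1-\frac{c_1(c_2-1+\gamma)}{c_2-c_1}, \tag{2.5}$$
so that
$$h^{-1}(r)=\begin{cases}(r-\gamma)/c_2 & \text{if } r\le\kappa,\\ 1-(1-r)/c_1 & \text{if } r>\kappa.\end{cases} \tag{2.6}$$
If $c_1=0$, then $\kappa=1$ and the second case does not occur.

## 3 Characterization of the neighborhood

Inequalities between measures are understood setwise.

**Theorem 3.1** *Under (2.1), $G\in\mathcal P_{c_1,c_2,\gamma}(F^\circ)$ if and only if $G=(1-\gamma)F+\gamma K$ for some $F,K\in\mathcal M$ with*
$$c_1F^\circ\le(1-\gamma)F\le c_2F^\circ .$$

**Remark 3.1** Written in terms of densities on the real line, this is Theorem 3.2 of KK. The substitution $(1-\gamma)F=c_2(F^\circ-W)$ gives their Theorem 3.1. For $c_1>0$, the substitution $(1-\gamma)F=c_1(F^\circ+V)$ gives their Corollary 3.1.

## 4 Robust nonparametric confidence intervals

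From now on $\mathbb X=\mathbb R$, and distributions are identified with their distribution functions. Let $X_1,X_2,\dots$ be independent with distribution $G$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of the first $n$ observations.

Fix $0<\alpha<1$ and $0\le\lambda<1$, and put
$$p=\frac{1-\lambda}{2},\qquad \alpha^*(n,k,\lambda)=1-P(k<Z_n<n-k),\qquad Z_n\sim B(n,p).$$
Let $k_n$ minimize $|\alpha^*(n,k,\lambda)-\alpha|$ over the integers $0\le k<n/2$. The interval under study is
$$I_n=[X_{(k_n+1)},X_{(n-k_n)}).$$

### 4.1 Coverage probability

The interval is calibrated to a *design size* $(c_1,c_2,\gamma)$, which satisfies (2.1), $\gamma<1/2$ and $c_2<2(1-\gamma)$. The calibration is
$$\lambda=\min\{1-\gamma-c_1,\ c_2-1+\gamma\}+\gamma=2h(1/2)-1. \tag{4.1}$$
The extreme distributions $F_L^\circ$ and $F_R^\circ$ of KK, given in their (3.5) and (3.6), can be written as
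$$(1-\gamma)F_L^\circ(x)=h(F^\circ(x))-\gamma,\qquad (1-\gamma)F_R^\circ(x)=1-h(1-F^\circ(x)). \tag{4.2}$$

**Theorem 4.1** *Let $F^\circ$ be absolutely continuous with a unique median $\theta$, and let $\lambda$ be given by (4.1). Then*
$$\inf_{G\in\mathcal P_{c_1,c_2,\gamma}(F^\circ)}P_G\{\theta\in I_n\}=1-\alpha^*(n,k_n,\lambda).$$
*The infimum is attained at $(1-\gamma)F_L^\circ+\gamma K$ for every $K$ concentrated to the left of $\theta$, and at $(1-\gamma)F_R^\circ+\gamma K$ for every $K$ concentrated to the right of $\theta$.*

### 4.2 Maximum asymptotic length

The length is evaluated over a neighborhood whose *real size* $(\tilde c_1,\tilde c_2,\tilde\gamma)$ may differ from the design size. Let $\tilde h$ and $\tilde\kappa$ be the quantities of Section 2 for the real size. The maximum asymptotic length is
$$L=\sup_{G\in\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)}\ \operatorname{ess\,sup}\ \limsup_{n\to\infty}\,\bigl(X_{(n-k_n)}-X_{(k_n+1)}\bigr).$$

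**Theorem 4.2** *Let $F^\circ$ have a unimodal density symmetric about $\theta$, and write $Q=(F^\circ)^{-1}$. Suppose that the real size satisfies (2.1) and that $0\le\lambda<1-2\tilde\gamma$. Then*
$$L=Q(u+1-w)-Q(u),\qquad\text{where } u=\tilde h^{-1}(p),\quad w=\tilde h^{-1}(2p), \tag{4.3}$$
*and the supremum is attained at an absolutely continuous distribution. Explicitly:*

(i) *If $\lambda<1-2\tilde\kappa$, then*
$$L=Q\Bigl(1-\frac{1-\lambda}{2\tilde c_1}\Bigr)-Q\Bigl(1-\frac{1+\lambda}{2\tilde c_1}\Bigr).$$

(ii) *If $1-2\tilde\kappa\le\lambda<1-\tilde\kappa$, then*
$$L=Q\Bigl(\frac{\lambda}{\tilde c_1}+\frac{1-2\tilde\gamma-\lambda}{2\tilde c_2}\Bigr)-Q\Bigl(\frac{1-2\tilde\gamma-\lambda}{2\tilde c_2}\Bigr).$$

(iii) *If $1-\tilde\kappa\le\lambda$, then*
$$L=Q\Bigl(1-\frac{1-\lambda}{2\tilde c_2}\Bigr)-Q\Bigl(\frac{1-2\tilde\gamma-\lambda}{2\tilde c_2}\Bigr).$$

**Remark 4.1** By (2.5), these are exactly the three cases and the formulas (4.8)–(4.10) of KK. Their additional assumption $\tilde c_2<2(1-\tilde\gamma)$ is not needed. The boundary values $\tilde c_1=0$, $\tilde c_1=1-\tilde\gamma$ and $\tilde c_2=1-\tilde\gamma$ are included.

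The passage from order statistics to quantiles is standard. We state it in a form that allows atoms and gaps. Call $z\in\mathbb R$ an *$r$-quantile* of $G$ if $G\{(-\infty,z]\}\ge r$ and $G\{[z,\infty)\}\ge1-r$.

**Lemma 4.1** *We have $\alpha^*(n,k_n,\lambda)\to\alpha$. For every $G$, almost surely, the sequences $X_{(k_n+1)}$ and $X_{(n-k_n)}$ are bounded, and their limit points are $p$-quantiles and $(1-p)$-quantiles of $G$, respectively.*

**Remark 4.2** KK start from the convergence of the length to $G^{-1}(1-p)-G^{-1}(p)$, which can fail when the quantiles are not unique. For example, let $\lambda=\tilde c_1=0$ and $\tilde c_2>1-\tilde\gamma$. Then this difference vanishes for every $G$, whereas $w<1$ and hence $L>0$. Their formula is still correct in this case, and the proof below covers it.

## 5 Proofs

We write $N_n(z)=\#\{i\le n\mid X_i\le z\}$. Thus $N_n(z)\sim B(n,G(z))$, and $X_{(j)}\le z$ if and only if $N_n(z)\ge j$.

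### Proof of Theorem 3.1

A mixture of the stated form clearly satisfies (2.2). Conversely, let $G$ satisfy (2.2), and let $g$ and $f^\circ$ be densities of $G$ and $F^\circ$ with respect to $G+F^\circ$. Let $M$ be the measure with density $\min(g,c_2f^\circ)$. Then $c_1F^\circ\le M\le c_2F^\circ$ and $M\le G$. With $A=\{g>c_2f^\circ\}$ we have
$$M\{\mathbb X\}=1-\bigl(G\{A\}-c_2F^\circ\{A\}\bigr)\ge1-\gamma\ge c_1 .$$
Hence some convex combination of $M$ and $c_1F^\circ$ has total mass $1-\gamma$. Call it $(1-\gamma)F$. It lies between $c_1F^\circ$ and $c_2F^\circ$. The remainder $G-(1-\gamma)F$ is a nonnegative measure of mass $\gamma$, so it equals $\gamma K$ for some $K\in\mathcal M$. $\square$

### Proof of Theorem 4.1

We follow Yohai and Zamar (2004) and KK. Put $k=k_n$. The coverage probability is $P_G\{k<N_n(\theta)<n-k\}=\beta(G(\theta))$, where $\beta(r)=P(k<B(n,r)<n-k)$. We have $\beta(r)=\beta(1-r)$. Since $k\le n-1-k$, we also have
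$$\beta'(r)=n\binom{n-1}{k}\bigl\{r^k(1-r)^{n-1-k}-r^{n-1-k}(1-r)^k\bigr\}\ge0,\qquad 0<r\le\tfrac12 .$$
Each of $(-\infty,\theta]$ and $(\theta,\infty)$ has $G$-probability at most $h(1/2)=1-p$. Hence $p\le G(\theta)\le1-p$, and the coverage is at least $\beta(p)=1-\alpha^*(n,k,\lambda)$.

By (2.3), both measures in (4.2) lie between $c_1F^\circ$ and $c_2F^\circ$, so the stated mixtures satisfy (2.2). They have $G(\theta)=1-p$ and $G(\theta)=p$, respectively, and therefore attain the bound. $\square$

### Proof of Theorem 4.2

Only the real size occurs in this proof, so we omit the tildes. We may take $\theta=0$. Since $\gamma<p<2p\le1$, we have $0<u<w\le1$. Thus
$$a=Q(u),\qquad b=Q(u+1-w)$$
are finite and $a\le b$. By unimodality, $F^\circ$ is strictly increasing wherever $0<F^\circ<1$, and in particular near $a$ and $b$. We show that $L=b-a$.

*Upper bound.* Let $G$ be in the neighborhood, let $x$ be a $p$-quantile of $G$, and let $y$ be a $(1-p)$-quantile. By Lemma 4.1 it suffices to show that $\ell=y-x\le b-a$, and we may assume $\ell>0$. The tails $(-\infty,x]$ and $[y,\infty)$ are then disjoint, and each has $G$-probability at least $p$. Applying (2.4) to each tail and to their union gives
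$$F^\circ(x)\ge u,\qquad 1-F^\circ(y)\ge u,\qquad F^\circ(y)-F^\circ(x)\le1-w. \tag{5.1}$$

The first two inequalities say that $[x,y]\subset[a,-a]$. Hence the center of $[x,y]$ is at least as close to $0$ as the center of $[a,a+\ell]$. The $F^\circ$-probability of an interval of length $\ell$ is an even function of its center $z$. It is nonincreasing for $z\ge0$, because its derivative $f^\circ(z+\ell/2)-f^\circ(z-\ell/2)$ is nonpositive there almost everywhere, where $f^\circ$ is the density of $F^\circ$. Therefore
$$F^\circ(a+\ell)-F^\circ(a)\le F^\circ(y)-F^\circ(x)\le1-w=F^\circ(b)-F^\circ(a),$$
which gives $\ell\le b-a$.

*Attainment.* The intervals $A_1=(-\infty,a]$, $A_2=(b,\infty)$ and $A_3=(a,b]$ have $F^\circ$-probabilities $u$, $w-u$ and $1-w$. Define
$$G^*=p\,F^\circ\{\cdot\mid A_1\}+p\,F^\circ\{\cdot\mid A_2\}+(1-2p)\,F^\circ\{\cdot\mid A_3\}. \tag{5.2}$$
If $w=1$, then $A_3$ is empty and $2p=h(1)=1$, and all terms referring to $A_3$ are omitted.

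With respect to $F^\circ$, the measure $G^*-\gamma F^\circ\{\cdot\mid A_1\}$ has on $A_1,A_2,A_3$ the constant densities
$$\frac{p-\gamma}{u},\qquad\frac{2p-p}{w-u},\qquad\frac{1-2p}{1-w}.$$
These are the slopes of the chords of $h$ over $[0,u]$, $[u,w]$ and $[w,1]$, so they lie in $[c_1,c_2]$ by (2.3). Hence $G^*$ satisfies (2.2). By construction, $G^*(a)=p$ and $G^*(b)=1-p$.

If $\lambda>0$, all three weights in (5.2) are positive, so $G^*$ is strictly increasing near $a$ and $b$. These points are then its only $p$- and $(1-p)$-quantiles. By Lemma 4.1, the length of $I_n$ tends to $b-a$ almost surely.

If $\lambda=0$, then $G^*\{A_3\}=0$. On the event $E_n=\{k_n<N_n(a)<n-k_n\}$ we therefore have $X_{(k_n+1)}\le a$ and $X_{(n-k_n)}>b$ almost surely. Since $N_n(a)\sim B(n,p)$, Lemma 4.1 gives
$$P_{G^*}\{E_n\text{ infinitely often}\}\ge\lim_{n\to\infty}P_{G^*}\{E_n\}=1-\alpha>0.$$
So the essential supremum in the definition of $L$ is again at least $b-a$. This proves (4.3).

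*Explicit forms.* The conditions in (i), (ii) and (iii) read $\kappa<p$, $\ p\le\kappa<2p$ and $2p\le\kappa$, respectively. By (2.6),
$$u=\begin{cases}1-\dfrac{1+\lambda}{2c_1}&\text{in (i)},\\[2mm] \dfrac{1-2\gamma-\lambda}{2c_2}&\text{in (ii), (iii)},\end{cases}
\qquad
1-w=\begin{cases}\dfrac{\lambda}{c_1}&\text{in (i), (ii)},\\[2mm] 1-\dfrac{1-\gamma-\lambda}{c_2}&\text{in (iii)}.\end{cases}$$
Substitution in (4.3) gives the three formulas. $\square$

### Proof of Lemma 4.1

Put $Y_n=\min(Z_n,n-Z_n)$, so that $\alpha^*(n,k,\lambda)=P(Y_n\le k)$. The jumps of this distribution function are at most $2\max_jP(Z_n=j)$, which tends to $0$. The choice of $k_n$ therefore gives $P(Y_n\le k_n)\to\alpha$.

Since $Y_n/n\to p$ in probability, it follows that $k_n/n\to p$. Otherwise $P(Y_n\le k_n)$ would tend to $0$ or $1$ along a subsequence.

Now let $j_n/n\to r\in(0,1)$, and let $[z_-,z_+]$ be the compact interval of $r$-quantiles of $G$. For $\varepsilon>0$ we have $G(z_--\varepsilon)<r<G(z_++\varepsilon)$. By the strong law of large numbers, almost surely
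$$N_n(z_--\varepsilon)<j_n<N_n(z_++\varepsilon)$$
for all large $n$, and then $z_--\varepsilon<X_{(j_n)}\le z_++\varepsilon$. Let $\varepsilon\to0$ along a sequence, and take $j_n=k_n+1$ and $j_n=n-k_n$. $\square$
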